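# On an exact linear relaxation of the $l_{1-2}$ model for separated signals and highly correlated columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_{1-2}$ model is intended for matrices with highly correlated columns, but it is non-convex and NP-hard in general. We show that it can be solved globally, with a certificate, in a regime where basis pursuit fails. The method is bisection over linear programs with $O(p^2)$ variables, where $p$ is the number of columns. Let the rows be Gaussian with an arbitrary block diagonal or banded correlation matrix. Let the signal have $s$ nonzero entries of comparable size, lying in distinct blocks or more than four bandwidths apart, and let no active column have an exact copy up to sign. Then $O(s^2\log p)$ noiseless measurements make the relaxation exact with high probability, however close the correlations are to one. A second-order cone version is stable under small noise. Up to logarithms, the order $s^2$ is necessary for this relaxation, even with a semidefinite constraint added. The same class contains examples on which basis pursuit, the $l_{1+2}$ model and all permutation invariant norms fail with order $p/s$ measurements. So does the difference of convex algorithm, when started at zero and run with basic solutions.

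**Keywords:** $l_{1-2}$ minimization, correlated columns, grouping effect, linear programming, global optimality.

## §1 Introduction

A vector with few nonzero entries can often be identified from far fewer linear measurements than it has coordinates. The classical guarantees ask for nearly orthogonal columns. In spectral estimation on a fine grid, or in regression with near-duplicate predictors, many columns are instead nearly parallel.

We consider the measurements
$$y=X\beta^*+z,\qquad \|z\|_2\le\varepsilon, \tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ has columns $x_j$ and $\beta^*$ has $s$ nonzero entries, $1\le s<p$. The constrained $l_{1-2}$ model is
$$\min_{\beta\in\mathbb R^p} R(\beta):=\|\beta\|_1-\|\beta\|_2\quad\text{subject to}\quad\|X\beta-y\|_2\le\varepsilon. \tag{1.2}$$
It is usually treated by the difference of convex algorithm (DCA). For $\varepsilon=0$ this reads
$$\beta^{k+1}\in\operatorname*{argmin}_{X\beta=y}\big\{\|\beta\|_1-(\zeta^k)^{\mathsf T}\beta\big\},\qquad \zeta^0=0,\quad \zeta^k=\beta^k/\|\beta^k\|_2. \tag{1.3}$$
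In the experiments of [12, 22], it outperforms basis pursuit when the columns are highly correlated.

Recovery by the $l_{1-2}$ model has been proved under restricted isometry [22], mutual coherence [19] and restricted eigenvalue conditions [9]. See also [21] for nonnegative solutions, [20] for local support identification and [23] for a related penalty. Shen, Guo and Hu [16] drew attention to the lack of a theory for dependent columns. They proved a grouping effect: two coefficients of equal sign differ by at most a multiple of $\sqrt{2(1-\rho)}$, where $\rho$ is the correlation of their columns. They also proved that the global minimizer is stable for Gaussian rows with correlation matrix $\Sigma$, provided $n\gtrsim s\log p/\lambda_{\min}(\Sigma)$.

Two difficulties remain. The last bound diverges when any correlation tends to one, and basis pursuit satisfies the same bound [15]. Moreover, DCA is in general only guaranteed to reach stationary points, and $l_{1-2}$ minimization is NP-hard [14]. An advantage of the global minimizer over basis pursuit is therefore of limited use unless the minimizer can be computed.

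We address both difficulties with a relaxation of (1.2) whose only inputs are $X$, $y$ and $\varepsilon$. Theorem 3 gives a deterministic condition for its exactness and stability. For Gaussian rows and $\varepsilon=0$, the following statements hold with high probability.

* Let $\Sigma$ be block diagonal or banded. Let the active indices lie in distinct blocks or more than four bandwidths apart, with no active column duplicated up to sign. Then the relaxation is exact once $n\gtrsim\kappa^2s\log p$, where $\kappa=\|\beta^*\|_2/\min_{\beta^*_j\neq0}|\beta^*_j|$. For entries of comparable size this is $n\gtrsim s^2\log p$, with no dependence on coherence or on $\lambda_{\min}(\Sigma)$ (Theorem 6).
* For positive definite $\Sigma$, the relaxation is exact for all $s$-sparse vectors at the sample size of [16], up to a constant (Example 1).
* For $s\ge4$ and $s^2\log p\lesssim n\lesssim p/s$, there are block diagonal examples on which the relaxation is exact, while basis pursuit, the $l_{1+2}$ model of [2], all permutation invariant norms, and (1.3) with basic solutions fail (Theorem 7).
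* For $s\le n\lesssim s^2/\log s$, there are block diagonal examples on which the relaxation is not exact, even with a semidefinite constraint (Theorem 8).

To our knowledge, this is the first proof that (1.2) can be solved efficiently, with certified global optimality, on random matrices for which basis pursuit fails.

The lifting is the reformulation-linearization technique of [13, 17], with conic constraints as in [18]; see also [1]. The division of columns into near and far ones comes from super-resolution [3]. A semidefinite relaxation of sparsity constrained regression is analyzed in [4] for independent Gaussian entries and $n\gg s^2\log p$. Other failures of $l_1$ methods on correlated Gaussian designs, with remedies, appear in [10, 11]. Greedy methods [5, 8] can also cope with correlated columns and may need fewer measurements than our relaxation, but they do not certify a solution of (1.2).

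Section 2 introduces the relaxation. Section 3 proves the deterministic theorem, and Section 4 applies it to correlated Gaussian matrices. Section 5 contains the lower bounds. The letters $C$ and $c$ denote positive absolute constants.

## §2 The lifted model

Let $I=\{\pm1,\dots,\pm p\}$ and $x_{-j}=-x_j$. For $u\in\mathbb R^I$, put $\beta(u)_j=u_j-u_{-j}$ and $\bar u=(1,u)$, with the new coordinate indexed by $0$. Let $A$ have the column $-y$ at index $0$ and the columns $x_j$, $j\in I$. Then $A\bar u=X\beta(u)-y$.

We replace $\bar u\bar u^{\mathsf T}$ by a symmetric matrix $Y$. Let $\mathcal L$ be the set of such matrices with nonnegative entries and
$$Y_{00}=1,\qquad \|AYe_j\|_2\le\varepsilon Y_{0j}\ \ (j\in\{0\}\cup I),\qquad \|AYA^{\mathsf T}\|_F\le\varepsilon^2. \tag{2.1}$$
For $\varepsilon=0$ the last two conditions reduce to $AY=0$, so $\mathcal L$ is a polyhedron.

For a polynomial $f$ of degree at most two, let $\mathbb E_Yf$ be the number obtained by replacing each $\bar u_j\bar u_k$ by $Y_{jk}$. Put
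$$L=\sum_{j\in I}u_j,\qquad q_r=(L-r)^2-\|u\|_2^2 .$$
The lifted model is
$$\min_{Y\in\mathcal L}\ \mathcal R(Y):=\mathbb E_YL-\Big((\mathbb E_YL)^2-\sum_{j,k\in I,\ j\ne k}Y_{jk}\Big)_+^{1/2}, \tag{2.2}$$
and its output is $\hat\beta(Y)=\beta(\mathbb E_Yu)$. By (2.1) with $j=0$, this vector is feasible for (1.2).

**Lemma 1.** *(i) For every $\beta$ feasible for (1.2), there is $Y\in\mathcal L$ with $\hat\beta(Y)=\beta$ and $\mathcal R(Y)=R(\beta)$.*

*(ii) We have $\mathcal R(Y)\le r$ if and only if $\mathbb E_YL\le r$ or $\mathbb E_Yq_r\le0$.*

*Proof.* For (i), let $u$ consist of the positive and negative parts of $\beta$, and take $Y=\bar u\bar u^{\mathsf T}$. Part (ii) follows from
$$\mathbb E_Yq_r=(\mathbb E_YL-r)^2-\Big((\mathbb E_YL)^2-\sum_{j,k\in I,\ j\ne k}Y_{jk}\Big). \tag{2.3}$$
□

Both conditions in (ii) are linear in $Y$, and $\mathcal R\ge0$. Hence (2.2) can be solved by bisection in $r$. Starting from a feasible $\beta^0$, we obtain a $\tau$-optimal matrix in $O(\log(2+\|\beta^0\|_1/\tau))$ steps. Each step consists of two linear feasibility problems if $\varepsilon=0$, and of two second-order cone problems otherwise. By (i), every lower bound found is also a lower bound for (1.2), whatever $X$ is.

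The analysis uses one rule. Put
$$\mathcal F=\{u\ge0:\ \|A\bar u\|_2\le3\varepsilon\}.$$

**Lemma 2.** *If $f$ and $f'$ are affine and nonnegative on $\mathcal F$, then $\mathbb E_Y(ff')\ge0$ for every $Y\in\mathcal L$.*

*Proof.* The point $\mathbb E_Yu$ is nonnegative and has residual at most $\varepsilon$. Thus Slater's condition holds for the norm constraint in $\mathcal F$ if $\varepsilon>0$, and $\mathcal F$ is a nonempty polyhedron if $\varepsilon=0$. In both cases duality gives
$$f=a^{\mathsf T}\bar u+\big(3\varepsilon\|\omega\|_2-\omega^{\mathsf T}A\bar u\big)$$
for some $a\ge0$ and $\omega\in\mathbb R^n$. Write $f'$ in the same way with $a',\omega'$, and expand $\mathbb E_Y(ff')$.

The term $a^{\mathsf T}Ya'$ is nonnegative. The two mixed terms are nonnegative by the second condition in (2.1). The remaining term is at least $(9-3-3-1)\varepsilon^2\|\omega\|_2\|\omega'\|_2\ge0$. □

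An inequality between affine functions is called *valid* if it holds on $\mathcal F$. We write $f\preceq f'$ if $\mathbb E_Yf\le\mathbb E_Yf'$ for all $Y\in\mathcal L$. By Lemma 2, a valid inequality multiplied by an affine function that is nonnegative on $\mathcal F$ gives a relation $\preceq$.

## §3 Local sparse approximation property

In this section we modify the sparse approximation property used in [16], so that an inactive column is charged only for its distance from an active one.

Relabel the support of $\beta^*$ as $S=\{1,\dots,s\}$. Fix a reference matrix $\Phi$ with unit columns $\varphi_1,\dots,\varphi_p$. Fix also a partition of $\{1,\dots,p\}$ into *cells* $J_0,\dots,J_s$, with $g\in J_g$ for $g\ge1$ and $J_0$ possibly empty. These objects enter only the analysis.

Set $\rho_j=\varphi_j^{\mathsf T}\varphi_g$ for $j\in J_g$, $g\ge1$, and $\rho_j=0$ for $j\in J_0$. Put $t_j=\sqrt{1-\rho_j^2}$. We assume throughout that
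$$t_*:=\min_{j\notin S}t_j>0 .$$
For $j\in J_g\setminus\{g\}$, $g\geq 1$, write $\varphi_j=\rho_j\varphi_g+t_j\psi_j$, where $\psi_j$ is a unit vector orthogonal to $\varphi_g$. For $j\in S\cup J_0$, put $\psi_j=\varphi_j$.

For $h\in\mathbb R^p$, let $h_J$ agree with $h$ on $J$ and vanish elsewhere. Define $m(h)\in\mathbb R^s$ by $m_g(h)=\sum_{j\in J_g}\rho_jh_j$, and put
$$\|h\|_{\rm loc}=\max\Big\{\|\Phi h\|_2,\ \|m(h)\|_2,\ \max_{g\ge1}\ \max_{j\in J_g,\,|\rho_j|\ge1/2}|\psi_j^{\mathsf T}\Phi h_{J_g}|\Big\}.$$
We say that $X$ has the *local sparse approximation property* with constants $\alpha,\mu\ge0$ if
$$\|h\|_{\rm loc}\le\alpha\|Xh\|_2+\mu\sum_{j=1}^pt_j|h_j|\qquad\text{for all }h\in\mathbb R^p. \tag{3.1}$$

Finally, put
$$b_g=|\beta_g^*|,\qquad N=\|\beta^*\|_2,\qquad\kappa=N/\min_{g\in S}b_g\ge\sqrt s.$$
Let $\Lambda=1$ if $J_1,\dots,J_s$ are singletons, and $\Lambda=\kappa$ otherwise. Let $B=N-\|\beta^*\|_\infty+N/\Lambda$. Note that $0<B\le2N$, and that $B\ge N$ if all $b_g$ are equal.

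**Theorem 3.** *Suppose that (1.1) and (3.1) hold, with $\mu\Lambda\sqrt s\le1/350$. Let $\tau\ge0$ and $\xi=4\alpha\varepsilon+\tau/\sqrt s$, and assume $\sqrt s\,\xi\le B/700$. Then every $Y\in\mathcal L$ with $\mathcal R(Y)\le R(\beta^*)+\tau$, in particular every $\tau$-optimal point of (2.2), satisfies*
$$\|\Phi(\hat\beta(Y)-\beta^*)\|_2\le3\xi,\qquad\|\hat\beta(Y)-\beta^*\|_1\le\frac{1500\Lambda\sqrt s}{t_*}\,\xi. \tag{3.2}$$
*If $\varepsilon=0$, the relaxation is **exact**: the minimum of (2.2) equals $R(\beta^*)$, and every minimizer has $\hat\beta(Y)=\beta^*$. In particular, $\beta^*$ is then the unique solution of (1.2).*

*Proof.* After changing signs of columns, we may assume $\beta_g^*=b_g$. Extend the notation to $I$ by $\rho_{-j}=-\rho_j$, $t_{-j}=t_j$ and $\psi_{-j}=-\psi_j$, and place $-j$ in the cell of $j$. The distances from the grouping effect,
$$d_j=\sqrt{2(1-\rho_j)},$$
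satisfy $\max\{t_j,1-\rho_j\}\le d_j\le2$.

Let $h=\beta(u)-\beta^*$, $m_g=m_g(h)$ and $m_0=b_0=0$. Unless stated otherwise, sums over $g$ run from $0$ to $s$. We use the affine functions
$$L_g=\sum_{j\in J_g}u_j,\qquad Q_g=\sum_{j\in J_g}(1-\rho_j)u_j,\qquad T=\sum_{j\in I}d_ju_j,$$
$$Q=\sum_gQ_g,\qquad M=\sum_gm_g,\qquad Z=N+Q,\qquad H=\eta+\nu T,$$
where $\eta=4\alpha\varepsilon\sqrt s$ and $\nu=\mu\sqrt s$. The definitions give
$$L_g=b_g+m_g+Q_g,\qquad\Phi h_{J_g}=m_g\varphi_g+\sum_{j\in J_g}t_ju_j\psi_j, \tag{3.3}$$
where the term $m_g\varphi_g$ is absent for $g=0$.

**Step 1. Valid inequalities.** For $u\in\mathcal F$ we have $\|Xh\|_2\le4\varepsilon$ and $\sum_{j=1}^pt_j|h_j|\le T$. Thus (3.1) gives $\|h\|_{\rm loc}\le H/\sqrt s$. In particular,
$$|m_g|\le H/\sqrt s,\qquad\Big|\sum_ga_gm_g\Big|\le H\quad\text{whenever all }|a_g|\le1. \tag{3.4}$$

We have $T\le2L=2(\|\beta^*\|_1+M+Q)\le2\kappa(Z+H)$. For singleton cells, $\rho_j\in\{1,0,-1\}$ and so $T\le2Q$. In either case $\nu T\le(Z+H)/175$. Since $\eta\le N/350$, it follows that
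$$H\le Z/2. \tag{3.5}$$

Call $j\in J_g$ *near* if $\rho_j\ge1/2$, and *far* otherwise. For near $j\ne g$, take the inner product of $\Phi h_{J_g}$ with $\psi_j$. This gives $t_ju_j\le L_g-u_j+H/\sqrt s$. Since $d_j\le\min\{1,2t_j\}$ and $b_g+Q_g=u_j+(L_g-u_j)-m_g$, we obtain
$$d_j(b_g+Q_g)\le3\big(L_g-u_j+H/\sqrt s\big)\qquad(j\text{ near}). \tag{3.6}$$
This also holds for $j=g$, because $d_g=0$.

For far $j$ we claim that $u_j\le2(L-u_j)+4H$. If $|\rho_j|\le1/2$, then $t_j\ge1/2$, and the inner product of $\Phi h$ with $\psi_j$ gives $t_ju_j\le L-u_j+2H$. If $\rho_j<-1/2$, then $-H\le m_g\le-u_j/2+(L_g-u_j)$. This proves the claim, and hence
$$b_g+Q_g\le3(L_g-u_j)+2(L-L_g)+5H\qquad(j\text{ far}). \tag{3.7}$$

**Step 2. A lower bound for the objective.** Let $r_*=R(\beta^*)$ and $q=q_{r_*}$. Define
$$P_g=\sum_{j\in J_g}u_j(L_g-u_j),\qquad\Gamma=\sum_g\Big[P_g+Q_g(Q-Q_g)+2(N-b_g)Q_g\Big].$$
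Every term of $\Gamma$ is $\succeq0$. The term $P_g$ is the price of sharing weight among the columns of one cell. It does not decrease as these columns approach each other.

We have $L-r_*=N+M+Q$ and $\|u\|_2^2=\sum_g(L_g^2-P_g)$. Expanding with (3.3) yields the identity
$$q=\Gamma+2\sum_g(N-b_g)m_g+2\sum_gQ_g(M-m_g)+M^2-\sum_gm_g^2 .$$
By (3.4), the second term is $\succeq-2NH$ and the third is $\succeq-2QH$. Lemma 2, applied to $(H\pm M)^2$, gives $M^2\succeq-H^2$. Applied to $(H/\sqrt s-m_g)(H/\sqrt s+m_g)$ for $g\ge1$, it gives $\sum_gm_g^2\preceq H^2$. Finally, $2H^2\preceq HZ$ by (3.5). Therefore
$$\Gamma\preceq q+3HZ. \tag{3.8}$$

**Step 3. Control of the displaced weight.** We prove that
$$TZ\preceq25\Lambda(\Gamma+HZ). \tag{3.9}$$

*Case 1. General cells.* Put
$$W=\sum_gQ_g(L-L_g)=\sum_gL_g(Q-Q_g).$$
For each $g$,
$$\|\beta^*\|_1-b_g\le\frac{N^2-b_g^2}{\min_{i\in S}b_i}\le2\kappa(N-b_g).$$
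Hence $L-L_g\le2\kappa(N-b_g)+H+(Q-Q_g)$ is valid, and
$$W\preceq\kappa\Gamma+HZ. \tag{3.10}$$
Since $Z=(Q-Q_g)+(N+Q_g)$ and $d_j\le2$,
$$TZ\preceq2W+\sum_g\sum_{j\in J_g}d_ju_j(N+Q_g). \tag{3.11}$$

For the near indices, use $N+Q_g\le(N/b_g)(b_g+Q_g)$ and (3.6). Their contribution to the double sum is
$$\preceq3\kappa\sum_gP_g+\frac{3H}{\sqrt s}\sum_{g\ge1}\frac N{b_g}L_g .$$
By (3.3) and (3.4), the inequality $\sum_{g\ge1}(N/b_g)L_g\le sN+\kappa H+\kappa Q$ is valid. Since $\sqrt s\le\kappa$, the contribution is
$$\preceq3\kappa\Gamma+3\kappa H(Z+H)\preceq3\kappa\Gamma+5\kappa HZ.$$

For a far index, $d_j\le\min\{2,2(1-\rho_j)\}$. Thus (3.7) gives
$$d_ju_j(N+Q_g)\preceq6u_j(L_g-u_j)+2(1-\rho_j)u_j\big[(N-b_g)+2(L-L_g)+5H\big].$$
The far indices therefore contribute $\preceq6\Gamma+4W+10HZ$. Inserting both bounds into (3.11) and using (3.10), we get $TZ\preceq15\kappa\Gamma+21\kappa HZ$.

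*Case 2. Singleton cells.* For $g\ge1$ we have $Q_g=2u_{-g}$, $P_g=2u_gu_{-g}$ and $b_g+u_{-g}=u_g-m_g\le u_g+H$. Hence
$$Q_g(b_g+Q_g)\preceq2P_g+2HQ_g. \tag{3.12}$$
For $j\in J_0$, the inner product of $\Phi h$ with $\psi_j$ gives $u_j\le L_0-u_j+2H$, because $t_k=0$ outside $J_0$. So $Q_0=L_0\le2(L_0-u_j)+2H$. Multiplying by $u_j$ and summing proves (3.12) for $g=0$ as well. Consequently,
$$TZ\preceq2QZ=2\sum_gQ_g\big[(N-b_g)+(Q-Q_g)+(b_g+Q_g)\big]\preceq4(\Gamma+HZ).$$
This proves (3.9).

**Step 4. Conclusion.** By (3.9) and (3.8),
$$\Gamma+\frac{TZ}{25\Lambda}\preceq2\Gamma+HZ\preceq2q+7\eta Z+7\nu TZ .$$
Since $7\nu\le1/(50\Lambda)$, we obtain
$$\Gamma+\frac{TZ}{50\Lambda}\preceq2q+7\eta Z. \tag{3.13}$$

Now let $\mathcal R(Y)\le r_*+\tau$. By (3.4) and (3.5), the inequalities $Z/2\le L-r_*\le3Z/2$ are valid. As $\tau<N/2$, we have $\mathbb E_YL>r_*+\tau$. Lemma 1 then gives $\mathbb E_Yq_{r_*+\tau}\le0$. From $q=q_{r_*+\tau}+2\tau(L-r_*)-\tau^2$ we get $\mathbb E_Yq\le3\tau\,\mathbb E_YZ$. Thus
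$$\mathbb E_Y\Big(\Gamma+\frac{TZ}{50\Lambda}\Big)\le7\sqrt s\,\xi\,(N+\mathbb E_YQ). \tag{3.14}$$

We have $\Gamma\succeq2(N-\|\beta^*\|_\infty)Q$ and $TZ\succeq NT\succeq NQ$. So the left side of (3.14) is at least $B\,\mathbb E_YQ/50$. The assumption on $\xi$ gives $\mathbb E_YQ\le N$. Using (3.14) again,
$$\mathbb E_YT\le700\Lambda\sqrt s\,\xi,\qquad\text{and hence}\qquad\mathbb E_YH\le3\sqrt s\,\xi .$$

Apply Step 1 at the point $\mathbb E_Yu\in\mathcal F$, where $h=\hat\beta(Y)-\beta^*$. We find $\|h\|_{\rm loc}\le3\xi$ and
$$\|h\|_1\le\|m(h)\|_1+2\|h_{S^c}\|_1\le3\sqrt s\,\xi+2\,\mathbb E_YT/t_* .$$
This proves (3.2).

If $\varepsilon=\tau=0$, then $\hat\beta(Y)=\beta^*$ and $\mathbb E_YQ=\mathbb E_YM=0$, so $\mathbb E_YL=\|\beta^*\|_1$. Moreover, $\mathbb E_Yq\ge0$ by (3.13). Then (2.3) gives $\mathcal R(Y)\ge r_*$. The value $r_*$ is attained by Lemma 1. □

For $\varepsilon=0$, the proof shows that the linear inequalities $\mathbb E_YL\ge r_*$ and $\mathbb E_Yq_{r_*}\ge0$ hold on the polyhedron $\mathcal L$. Their dual multipliers certify that $\beta^*$ solves (1.2). This certificate can be found and checked without knowing $\Phi$ or the cells.

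To verify (3.1), we change coordinates. Let $\Psi=(\psi_1,\dots,\psi_p)$, and put $v_g=m_g(h)$ for $g\in S$ and $v_j=t_jh_j$ for $j\notin S$. Then
$$\Phi h_{J_g}=\Psi v_{J_g}\quad(0\le g\le s),\qquad\|v\|_1\le\sqrt s\,\|h\|_{\rm loc}+\sum_{j=1}^pt_j|h_j|. \tag{3.15}$$
A first consequence is a coherence condition that compares only vectors from different cells.

**Corollary 4.** *Let $X$ have unit columns, and take $\Phi=X$ and $\varepsilon=0$. Let $\mu_*$ be the largest value of $|\psi_j^{\mathsf T}\psi_k|$ with $|\rho_j|\ge1/2$ and with $j,k$ in different cells. If $\mu_*\le1/(700s\Lambda)$, the relaxation is exact.*

*Proof.* For $j\in J_g$ with $|\rho_j|\ge1/2$, (3.15) gives $|\psi_j^{\mathsf T}Xh_{J_g}|\le\|Xh\|_2+\mu_*\|v\|_1$. The choice $j=g$ bounds $|m_g(h)|$. Hence
$$\|h\|_{\rm loc}\le\sqrt s\,(\|Xh\|_2+\mu_*\|v\|_1).$$
Since $s\mu_*\le1/2$, (3.15) yields (3.1) with $\alpha=2\sqrt s$ and $\mu=2\sqrt s\mu_*$. Theorem 3 applies. □

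## §4 Correlated Gaussian matrices

Let $\Sigma$ be a positive semidefinite matrix with unit diagonal, and let $X_\Sigma$ have $n$ independent $\mathcal N(0,\Sigma)$ rows. In this section, $X$ is either $X_\Sigma/\sqrt n$ or its *standardized* version, whose columns are rescaled to unit length. We use the following result, which allows singular $\Sigma$.

**Proposition 5.** [15, Theorem 1] *With probability at least $1-Ce^{-cn}$,*
$$\frac{\|X_\Sigma v\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}v\|_2-9\sqrt{\frac{\log p}n}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^p.$$

Take $\Phi=\Sigma^{1/2}$. Given $S$ and the cells, let the *separation constant* $K$ be the least number such that
$$\|h\|_{\rm loc}\le K\|\Phi h\|_2\qquad\text{for all }h\in\mathbb R^p.$$

**Theorem 6.** *Fix $\Sigma$, $S$ and cells with $t_*>0$ and $K<\infty$. With probability at least $1-C/p$, the following holds for every $\beta^*$ with support $S$ such that*
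$$n\ge CK^2\Lambda^2s\log p. \tag{4.1}$$
*If $\varepsilon=0$, the relaxation is exact. More generally, if (1.1) holds and $32K\varepsilon\sqrt s+\tau\le B/700$, then every $\tau$-optimal point $Y$ of (2.2) satisfies*
$$\|\Sigma^{1/2}(\hat\beta(Y)-\beta^*)\|_2\le96K\varepsilon+3\tau/\sqrt s .$$
*For singleton cells, the event can be chosen independently of $S$.*

*Proof.* Put $\delta=\sqrt{\log p/n}$. Write $X_\Sigma/\sqrt n=G\Phi$, where $G$ has independent $\mathcal N(0,1/n)$ entries. Apply Proposition 5 to the correlation matrix $\Psi^{\mathsf T}\Psi$. With $v$ as in (3.15), it gives
$$\|\Phi h\|_2\le4\|G\Phi h\|_2+36\delta\|v\|_1\qquad\text{for all }h. \tag{4.2}$$

We next account for standardization. By Gaussian concentration, with probability at least $1-C/p$, we have $|\|G\psi_j\|_2^2-1|\le C\delta$ for all $j$, and $|(G\varphi_g)^{\mathsf T}G\psi_j|\le C\delta$ for all $j\in J_g\setminus\{g\}$, $g\ge1$. For the latter indices,
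$$\|G\varphi_j\|_2^2-\|G\varphi_g\|_2^2=t_j^2\big(\|G\psi_j\|_2^2-\|G\varphi_g\|_2^2\big)+2\rho_jt_j(G\varphi_g)^{\mathsf T}G\psi_j .$$
So the factors $\lambda_j=1/\|G\varphi_j\|_2$ satisfy $|\lambda_j-1|\le C\delta$ for all $j$, and $|\lambda_j-\lambda_g|\le C\delta t_j$ for $j\in J_g$. For the standardized matrix,
$$Xh-G\Phi h=\sum_{j=1}^p(\lambda_j-1)v_jG\psi_j+\sum_{g\ge1}\sum_{j\in J_g}(\lambda_j-\lambda_g)\rho_jh_j\,G\varphi_g ,$$
which has norm at most $C\delta\|v\|_1$.

For either version of $X$, (4.2) and (3.15) now give
$$\|h\|_{\rm loc}\le4K\|Xh\|_2+CK\delta\Big(\sqrt s\,\|h\|_{\rm loc}+\sum_jt_j|h_j|\Big).$$
By (4.1), the term containing $\|h\|_{\rm loc}$ on the right can be absorbed. So (3.1) holds with $\alpha=8K$ and $\mu=CK\delta$. If the constant in (4.1) is large enough, Theorem 3 applies. For singleton cells $\Psi=\Phi$, so the events used do not involve $S$. □

**Example 1.** Let $\Sigma$ be positive definite and take singleton cells. Then $m(h)$ is the restriction of $h$ to $S$, so $K^2\le1/\lambda_{\min}(\Sigma)$, and $\Lambda=1$. The relaxation is therefore exact for all $s$-sparse vectors once $n\ge Cs\log p/\lambda_{\min}(\Sigma)$. This is the order of the sample size in [16, Theorem 7].

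**Example 2.** Divide the indices into blocks, each containing at most one active index. Let $\Sigma_0$ be the block diagonal part of $\Sigma$, and suppose that $\Sigma-\gamma\Sigma_0$ is positive semidefinite for some $0<\gamma\le1$. Take the active blocks as $J_1,\dots,J_s$. Then
$$\sum_{g\ge1}\|\Phi h_{J_g}\|_2^2\le h^{\mathsf T}\Sigma_0h\le\gamma^{-1}\|\Phi h\|_2^2,$$
so $K^2\le1/\gamma$. In particular, $K=1$ for block diagonal $\Sigma$. Apart from $t_*>0$, nothing is required inside the blocks.

**Example 3.** Suppose that, in the original ordering, $\Sigma_{jk}=0$ for $|j-k|>w$ and the active indices are more than $4w$ apart. Let $J_g$ consist of the indices within $2w$ of the $g$-th active index. If $j\in J_g$ and $|\rho_j|\ge1/2$, then $j$ is within $w$ of that index. Hence $\psi_j$ is orthogonal to every column outside $J_g$, and $\psi_j^{\mathsf T}\Phi h_{J_g}=\psi_j^{\mathsf T}\Phi h$. The active columns of $\Phi$ are orthonormal, so $K=1$. This covers compactly supported correlation kernels on arbitrarily fine grids.

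If the nonzero entries of $\beta^*$ have comparable size, then $\kappa^2=O(s)$. Condition (4.1) then reads $n\gtrsim K^2s^2\log p$, uniformly in $t_*>0$.

## §5 Lower bounds

Both results of this section use the same correlation matrix. Let $a_g$ and $f_{gk}$, for $1\le g\le s$ and $1\le k\le d$, be orthonormal vectors. Let $0<t<1$ and $\rho=\sqrt{1-t^2}$. Block $g$ consists of the *center* $a_g$ and the $2d$ *satellites*
$$\rho a_g\pm tf_{gk}. \tag{5.1}$$
Let $\Sigma$ be the Gram matrix of these $p=s(2d+1)$ vectors. Let $\beta^*$ equal $1$ at the centers and $0$ elsewhere, and let $\varepsilon=0$. This is an instance of Example 2 with $K=1$, $\kappa=\sqrt s$ and $R(\beta^*)=s-\sqrt s$.

We generate $X$ from the independent $\mathcal N(0,I/n)$ vectors $Ga_g$ and $Gf_{gk}$, which do not depend on $t$.

A permutation invariant convex penalty does not increase when weight is shared among columns. This property underlies the grouping effect, and here it prevents recovery.

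**Theorem 7.** *Let $s\ge4$ and $Cs^2\log p\le n\le(p-s)/(4s)$. For all sufficiently small $t$, depending on $n$, $p$ and $s$, and for either version of $X$, the following statements hold with probability at least $1-C/p$.*

*(i) The relaxation is exact.*

*(ii) If $F$ is convex and permutation invariant with $F(0)<F(\beta^*)<\infty$, then $\beta^*$ does not minimize $F$ subject to $X\beta=y$.*

*(iii) Suppose that each iterate of (1.3) is chosen with at most $n$ nonzero entries, as is the case for a basic solution. Then every iterate vanishes on the support of $\beta^*$.*

*Proof.* Part (i) follows from Theorem 6.

For the other parts, fix $G$. The constants in $O(\cdot)$ may depend on $G$. The center columns $x_g$ do not depend on $t$, and the satellite columns are
$$x_{gk\pm}=x_g\pm tz_{gk}+O(t^2).$$
Without standardization, $z_{gk}=Gf_{gk}$. With it, $z_{gk}$ is the projection of $Gf_{gk}/\|Ga_g\|_2$ onto $x_g^\perp$. Our hypothesis says that $d\ge2n$. Almost surely, the span of any $n$ of the vectors $z_{g1},\dots,z_{gd}$ contains $x_g^\perp$, and the vectors from all blocks together span $\mathbb R^n$.

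For (ii), give the centers coefficient zero and the satellites coefficients $(1-t^2)/(2d)\pm w_{gk}$. The equation $X\beta=y$ becomes
$$2t\sum_{g,k}w_{gk}\big(z_{gk}+O(t)\big)=O(t^2),$$
which has a solution $w=O(t)$. For small $t$, the resulting $\beta$ is nonnegative and has all block sums equal to $1-t^2$. Thus $\beta/(1-t^2)$ is a convex combination of permutations of $\beta^*$. It follows that
$$F(\beta)\le(1-t^2)F(\beta^*)+t^2F(0)<F(\beta^*).$$

For (iii), Gaussian concentration gives $|x_g^{\mathsf T}x_i|\le\|x_g\|_2^2/(2s)$ for all distinct centers $g,i$, with probability at least $1-C/p$. We argue by induction. Suppose that the current vector $\zeta$ in (1.3) vanishes at the centers and has at most $n$ nonzero entries. Let $\beta$ be the next iterate. There is a multiplier $\omega$ with $X^{\mathsf T}\omega+\zeta\in\partial\|\beta\|_1$. By (i),
$$\omega^{\mathsf T}y=\|\beta\|_1-\zeta^{\mathsf T}\beta\ge R(\beta)\ge s-\sqrt s\ge2. \tag{5.2}$$

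Assume that $\beta$ is nonzero at a center $g$. Then $|x_g^{\mathsf T}\omega|=1$. The vector $\zeta$ vanishes on at least $n$ satellite pairs of block $g$. For these pairs $|x_{gk\pm}^{\mathsf T}\omega|\le1$, and so $|z_{gk}^{\mathsf T}\omega|=O(t)\|\omega\|_2$. Therefore
$$\omega=\pm x_g/\|x_g\|_2^2+O(t).$$
The constant is uniform over the iterations, since there are finitely many choices of pairs. As $y$ is the sum of the center columns, $\omega^{\mathsf T}y\le3/2+O(t)$. This contradicts (5.2) for small $t$.

These arguments require only $t<t_0(G)$, where $t_0(G)>0$ almost surely. For small $t$, this event has probability at least $1-1/p$. □

Thus, for fixed $s$, the relaxation needs $O(\log p)$ measurements, whereas the methods in (ii) and (iii) can fail with a number proportional to $p$.

We finally show that the quadratic dependence on $s$ is necessary for the relaxation. A similar barrier arises in certifying the restricted isometry property [7].

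**Theorem 8.** *Let $2\le s\le n\le cs^2/\log s$, $d=n$ and $X=X_\Sigma/\sqrt n$. For all sufficiently small $t$, depending on $n$ and $s$, with probability at least $1-C/s$ there is a positive semidefinite $Y\in\mathcal L$ with $\mathcal R(Y)<R(\beta^*)$.*

*Proof.* We construct $Y$ as the moment matrix of a random vector. By taking $c$ small, we may assume that $s$ is large.

Let $V=(V_1,\dots,V_s)$, where $V_g=(Gf_{gk})_{k\le n}$, and let $\Theta$ be the orthogonal projection onto the row space of $V$. Subscripts $g,i$ refer to blocks of size $n$. By the Gaussian singular value bounds [6], with probability at least $1-(s+1)e^{-n/2}$, we have $\|V_g\|_2\le3$ for all $g$ and $\sigma_{\min}(V)\ge\sqrt s-2\ge\sqrt s/2$. We work on this event, on which $\|\Theta_{gg}\|_2\le36/s$.

Put $\Pi=I-\Theta$. Each block row of $\Theta$ has squared norm $\|\Theta_{gg}\|_2$. Hence, for symmetric block diagonal $D$,
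$$\|(\Pi D\Pi-D)_{gi}\|_2\le\frac{108}s\|D\|_2\qquad\text{for all }g,i.$$
Let $\mathcal T(D)$ be the block diagonal part of $\Pi D\Pi$. The last bound shows that $\mathcal T$ is invertible and that $D_0=\mathcal T^{-1}(I)$ is positive definite, with $\|D_0\|_2\le2$. The matrix $\Omega=\Pi D_0\Pi$ has identity diagonal blocks. Its other blocks have norm at most $216/s$.

Replace each $V_g$ by $V_gO_g$, with independent uniformly distributed orthogonal matrices $O_g$. This preserves the law of $V$ and the event above, and changes $\Omega_{gi}$ into $O_g^{\mathsf T}\Omega_{gi}O_i$. By concentration on the sphere, a given entry of an off-diagonal block has modulus at least $1/n$ with probability at most $2\exp(-s^2/(2\cdot216^2n))$. There are at most $s^6$ entries. So, with probability at least $1-C/s$,
$$\text{all entries of the off-diagonal blocks of }\Omega\text{ have modulus less than }1/n. \tag{5.3}$$

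Now fix $G$ and choose $w$ with $Vw=y$. Let $v_1,\dots,v_s$ be independent, uniformly chosen coordinate vectors of $\mathbb R^n$. Define
$$\tilde w=w+\sum_g\Pi_{\cdot g}\,\Pi_{gg}^{-1}\operatorname{diag}(w_g)(nv_g-\mathbf 1).$$
Then $V\tilde w=y$ and $\mathbb E\,\tilde w_gv_g^{\mathsf T}=\operatorname{diag}(w_g)$.

For small $\lambda\ge0$, let $D^\lambda$ be the block diagonal solution of
$$\mathcal T(D^\lambda)_{gg}=I/n-\lambda^2\,\mathbb E\,\tilde w_g\tilde w_g^{\mathsf T}\qquad(1\le g\le s).$$
It is positive definite by continuity. Let $\chi$ be an independent $\mathcal N(0,\Pi D^\lambda\Pi)$ vector, and put $o=\lambda\tilde w+\chi$. Then
$$Vo=\lambda y,\qquad\mathbb E\,o_go_g^{\mathsf T}=\mathbb E\,v_gv_g^{\mathsf T}=I/n,\qquad\mathbb E\,o_gv_g^{\mathsf T}\text{ is diagonal}. \tag{5.4}$$

Let $\theta=1/(\rho+t\lambda)$. Give the satellites the weights
$$u_{gk\pm}=\theta(v_{gk}\pm o_{gk})/2,$$
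set all other coordinates of $u$ to zero, and put $Y=\mathbb E\,\bar u\bar u^{\mathsf T}$. This matrix is positive semidefinite. Since $X\beta(u)=\theta(\rho+t\lambda)y=y$, we have $AY=0$.

It remains to check the signs of the entries. By (5.4), the off-diagonal entries within each block vanish. At $\lambda=0$, the entries joining satellites of different blocks are $\theta^2(n^{-2}\pm n^{-1}\Omega_{jk})/4$, which are positive by (5.3). The means of the satellite weights are positive too. By continuity, $Y\in\mathcal L$ for some $\lambda=\lambda(G)>0$ that does not depend on $t$.

Every block sum of $u$ equals $\theta$. Hence $\mathbb E_YL=\theta s$ and $\sum_{j,k\in I,\,j\ne k}Y_{jk}=\theta^2(s^2-s)$, so that
$$\mathcal R(Y)=\theta(s-\sqrt s).$$
If $t<\lambda$, then $\rho+t\lambda\ge1-t^2+t\lambda>1$, and therefore $\theta<1$. For small $t$, the event $t\ge\lambda(G)$ has probability at most $1/s$. □

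In Theorem 8, $\log p$ is of order $\log s$. For entries of equal size, the sample size in Theorem 6 is therefore optimal for this relaxation up to a factor of order $\log^2s$. This lower bound concerns the relaxation only, and not the model (1.2) itself or other algorithms.
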